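\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exam}{Example}[section]
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Rank}{Rank}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Safe Distributed Optimal Output Consensus of Heterogeneous Linear Agents in Finite Time, and in Near-Minimum Time from Rest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed optimal output consensus when each output must stay in a private safety zone and the optimum may lie on the boundary. The agents are linear and stabilizable, with no transmission zero at the origin, and may be nonminimum phase. Each knows its model and measures its state and the local gradient at its current output. The graph is undirected and connected, the zones are compact and convex with a common interior point, and the costs are smooth with a strongly convex or, more generally, Polyak--\L{}ojasiewicz sum. We construct a protocol with an unbounded time-varying gain that keeps all outputs safe and holds them exactly at a common minimizer after a finite time. The inputs are continuous and bounded, the states converge, and no constant of the costs or the graph is needed. The set of admissible initial states is maximal up to its boundary. For an agent that starts at rest inside its zone and has no input limits, the settling time is within any prescribed margin of the best time available to a controller that knows the minimizer in advance. This time is bounded uniformly over such starts if and only if the agent has no positive real zero. When all agents start at rest, a second tuning, which depends on global data, retains finite-time convergence with states and inputs arbitrarily close to their steady-state values.
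\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{D}{istributed} optimal consensus asks a network of agents to agree on a minimizer of the sum of their private costs through communication with neighbors. For agents without dynamics, the constrained problem can be solved by projected subgradient methods \cite{nop}, by sign-based flows \cite{lin}, and at an exponential rate by nonsmooth penalty flows \cite{li}.

For multi-agent systems (MASs) with dynamics, a decision-making layer usually generates references that a control layer tracks \cite{tang,liu}. Using the time-varying gains of prescribed-time control \cite{song}, Zuo et al.\ \cite{zuo} reached the optimum at a preset time for chain-integrator and strict-feedback agents. These works do not constrain the transient outputs.

Ma, Liang and Hong \cite{ma} added the requirement that the outputs never leave a safety zone. Their Theorems 4.1 and 5.1 give asymptotic optimality and safety for controllable linear agents that start at rest. They assume strongly convex local costs and a common zone of bounded curvature, and their gains depend on constants of the costs and the graph. Shangguan et al.\ \cite{shang} treated nonlinear agents, private constraints and balanced digraphs with a reference governor, under compatibility and small-gain conditions. Related designs use barrier functions for a single plant \cite{delim} or distributed predictive control \cite{bai}. The convergence obtained in these works is asymptotic. To our knowledge, it was not known whether the agents of \cite{ma} can safely reach a boundary optimum in finite time, or how much time they need.

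The difficulty comes from the unstable zeros. An agent learns about its cost only by moving its output, and this motion excites its zero dynamics. Stabilizing these dynamics takes further output motion, for which there is little room near the boundary. Moreover, the fastest safe maneuver may begin by moving away from the optimum, which is still unknown (see Example~\ref{ex}).

Under Assumptions \ref{as1}--\ref{as3} below, and on an undirected connected graph, our contributions are as follows.

1) We strengthen the asymptotic convergence in \cite{ma} to exact convergence in finite time, with safety at all times and continuous bounded inputs (Theorem~\ref{main}). The zones may differ and have corners, the local costs may be nonconvex, and the tuning uses no constant of the costs or the graph. The agents need not start at rest: the admissible initial set is maximal up to its boundary (Theorem~\ref{maximal}).

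2) From rest, and without input limits, every agent settles within an arbitrary margin of the minimum time over \emph{all} safe inputs with convergent state, including those computed with knowledge of the optimum (Theorem~\ref{main}). We determine from the zeros when this minimum vanishes, when it is uniformly bounded, and how it grows otherwise (Theorem~\ref{zeros}).

3) Finite-time convergence does not require large inputs. From rest, a slower tuning that depends on global data keeps states and inputs within any $\kappa>0$ of their steady-state values. Its settling time has the optimal order $1/\kappa$ up to logarithmic factors (Theorem~\ref{small}).

Several ingredients are known. Sign coupling with a vanishing gradient gain appears in \cite{lin}, exact penalties in \cite{li}, and the diverging gain in \cite{song}. Reducing output-constrained problems to the unstable zero dynamics goes back to work on constrained stabilization \cite{saberi} and on undershoot and settling time \cite{lau}. Minimum-time constrained transitions to a \emph{known} set-point are studied in \cite{cp}. Our contribution is to show that a network can learn an unknown boundary optimum exactly and safely, from gradients measured along its own motion, at an arbitrarily small cost in time.

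Section~\ref{sec2} formulates the problem and Section~\ref{sec3} presents the protocol. Sections~\ref{sec4} and~\ref{sec5} analyze convergence and safety. Section~\ref{sec6} gives examples and Section~\ref{sec7} concludes. Longer proofs are in the appendices.

\textit{Notations:} Norms are Euclidean, and $\mathcal B(c,d)$ is the closed ball with center $c$ and radius $d$. For a closed convex set $\Omega$, we write $P_\Omega$ for the projection and $\mathcal N_\Omega(y)$ for the normal cone. The set $\Sgn(v)$ is $\{v/\|v\|\}$ for $v\ne0$ and the unit ball for $v=0$. A dot denotes $d/dt$ and a prime denotes $d/d\theta$. The letter $M$ denotes positive constants that may change from line to line. We drop the index $i$ when discussing one agent, except on $\Omega_i$. We fix a smooth nondecreasing function $\beta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$.

\section{Preliminaries and Problem Formulation}\label{sec2}

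\subsection{Graph theory}
The agents communicate over a fixed, undirected and connected graph $(\mathcal V,\mathcal E)$, where $\mathcal V=\{1,\dots,N\}$. Put $a_{ij}=1$ if $\{i,j\}\in\mathcal E$ and $a_{ij}=0$ otherwise. For $s=\col(s_1,\dots,s_N)$, connectivity gives
\begin{equation}\label{dis}
\Delta(s):=\sum_{\{i,j\}\in\mathcal E}\|s_i-s_j\|\ \ge\ \max_{i,j}\|s_i-s_j\|.
\end{equation}

\subsection{Subgradient flows}
We use the following standard result \cite[Ch.~III]{brezis}.

\begin{lemma}\label{flow}
Let $\Phi$ be a proper, lower semicontinuous, convex function with closed domain. Let $g(\theta,Y)$ be continuous, and globally Lipschitz in $Y$ uniformly on compact $\theta$-intervals. For $Y(1)\in\operatorname{dom}\Phi$, the inclusion $Y'\in-\partial\Phi(Y)+g(\theta,Y)$ has a unique locally absolutely continuous solution on $[1,\infty)$, and it stays in $\operatorname{dom}\Phi$. Moreover, $\Phi(Y)$ is locally absolutely continuous, and almost everywhere $(\Phi(Y))'=\langle\eta,Y'\rangle$ for all $\eta\in\partial\Phi(Y)$.
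\end{lemma}

\subsection{Problem formulation}
Agent $i$ has the dynamics
\begin{equation}\label{sys}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i,
\end{equation}
with $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$ and $y_i\in\R^p$. It knows its model, its zone $\Omega_i\subset\R^p$ and the time $t$. It measures $x_i(t)$ and $\nabla f_i(y_i(t))$, and has no other information about its cost $f_i$. The optimization problem is
\begin{equation}\label{opt}
f^*=\min_{y\in\Omega}f(y),\qquad f=\sum_{i=1}^Nf_i,\qquad \Omega=\bigcap_{i=1}^N\Omega_i .
\end{equation}
We pursue two objectives.
\begin{itemize}
\item[O1:] \emph{\textbf{(Safety)}} $y_i(t)\in\Omega_i$ for all $t\ge0$ and all $i$.
\item[O2:] \emph{\textbf{(Finite-time optimality)}} There are a minimizer $y^*$ of \eqref{opt} and finite times $T_i$ such that, for all $i$, $y_i(t)=y^*$ for $t\ge T_i$ and $x_i(t)$ converges.
\end{itemize}
The least such $T_i$ is the \emph{settling time} of agent $i$.

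\begin{assumption}\label{as1}
Each $\Omega_i$ is compact and convex, and $\Omega$ contains a ball $\mathcal B(o,\varrho)$ with $\varrho>0$.
\end{assumption}

\begin{assumption}\label{as2}
Each $f_i$ has an $L$-Lipschitz gradient on $\Omega_i$. For some $\sigma>0$, the sum satisfies the Polyak--\L{}ojasiewicz inequality
\begin{equation}\label{pl}
\|\nabla f(y)+v\|^2\ge2\sigma(f(y)-f^*),\qquad y\in\Omega,\ v\in\mathcal N_\Omega(y).
\end{equation}
\end{assumption}

\begin{assumption}\label{as3}
Each pair $(A_i,B_i)$ is stabilizable, and $\Rank\begin{bmatrix}A_i-zI&B_i\\C_i&0\end{bmatrix}=n_i+p$ at $z=0$.
\end{assumption}

The points $z\in\mathbb C$ at which this rank drops are the \emph{zeros} of agent $i$. The agent is \emph{minimum phase} if they all have negative real part. Assumption~\ref{as3} lets us fix $(\Pi_i,\Psi_i)$ with $A_i\Pi_i+B_i\Psi_i=0$ and $C_i\Pi_i=I_p$. Agent $i$ \emph{starts at rest} if $x_i(0)=\Pi_iy_i(0)$ and $y_i(0)\in\Int\Omega_i$.

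\begin{remark}
These assumptions are weaker than those of \cite{ma}. Indeed, if $f$ is $\sigma$-strongly convex, then $f^*\ge f(y)+\langle\nabla f(y)+v,y^*-y\rangle+\frac\sigma2\|y^*-y\|^2$, which implies \eqref{pl}. The initial condition of \cite{ma} is stated in special coordinates and is used there in the form $x_i(0)=\Pi_iy_i(0)$, which we take as its meaning.
\end{remark}

The next two lemmas follow from Morse's canonical form \cite{morse}. They are proved in Appendix~\ref{app1}.

\begin{lemma}\label{normal}
Under Assumption~\ref{as3}, an agent has linear state coordinates $(\zeta,\chi,\xi)$ and matrices $F,G$ with $F\Pi=\Psi$ such that $u=Fx+Gv$ gives
\begin{subequations}\label{nf}
\begin{align}
\dot\zeta&=Z\zeta+Hy,\label{zd}\\
\dot\chi&=A_s\chi+H_sy,\label{sd}\\
\xi_{k,1}&=(\Gamma y)_k,\quad \dot\xi_{k,j}=\xi_{k,j+1}+g_{k,j}^Ty\ \ (j<q_k),\quad \dot\xi_{k,q_k}=v_k,\qquad k=1,\dots,p.
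\end{align}
\end{subequations}
Here $\Gamma$ and $Z$ are invertible, $A_s$ is Hurwitz and $(Z,H)$ is controllable. The eigenvalues of $Z$ are the zeros with nonnegative real part. Equation \eqref{zd} holds for every input $u$.
\end{lemma}

Put $E=-Z^{-1}H$, $\nu=\dim\zeta$ and $q=\max_kq_k$, so that $\nu+q\le n$. For a reference $r\in C^q$, define
\[
\xi^r_{k,1}=(\Gamma r)_k,\qquad \xi^r_{k,j+1}=\dot\xi^r_{k,j}-g_{k,j}^Tr,\qquad v^r_k=\dot\xi^r_{k,q_k}.
\]
Let $\zeta^r,\chi^r$ solve \eqref{zd} and \eqref{sd} with $y=r$ from $\zeta(0),\chi(0)$, and let $x^r$ have coordinates $(\zeta^r,\chi^r,\xi^r)$. Call $r$ \emph{compatible} if $\xi^r(0)=\xi(0)$. With $A+BK$ Hurwitz, the tracking controller is
\begin{equation}\label{track}
u=Fx^r+Gv^r+K(x-x^r).
\end{equation}

\begin{lemma}\label{tracking}
Every initial state has a compatible polynomial $J$. For a compatible $r\in C^q$, the controller \eqref{track} is continuous and gives $y\equiv r$. If $r(t)=c$ for $t\ge T$ and $\zeta(T)=Ec$, then $(x,u)\to(\Pi c,\Psi c)$ exponentially. If the agent starts at rest, then
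\begin{equation}\label{excess}
\sup_t\big(\|x-\Pi y\|+\|u-\Psi y\|\big)\le M\sup_t\Big(\|\zeta-Er\|+\sum_{k=1}^q\|r^{(k)}\|\Big),
\end{equation}
where $M$ depends only on the model.
\end{lemma}

\subsection{The minimum time and the main difficulty}
For $c\in\Omega_i$ and $T\ge0$, the initial values that a safe output moves to $\zeta(T)=Ec$ form the set
\begin{equation}\label{reach}
\mathcal R_T(c)=\Big\{Ec-\int_0^Te^{-Zt}H(y(t)-c)\,dt\ \Big|\ y:[0,T]\to\Omega_i\text{ measurable}\Big\}.
\end{equation}
It is convex and nondecreasing in $T$. Define
\[
T^*(\zeta,c)=\inf\{T\mid\zeta\in\mathcal R_T(c)\},\qquad T^\circ(\zeta,c)=\inf\{T\mid\zeta\in\Int\mathcal R_T(c)\}.
\]
Both are zero when $\nu=0$.

\begin{lemma}\label{lower}
If a locally integrable input keeps $y$ in $\Omega_i$, gives $y(t)=c$ for $t\ge T$, and makes $x$ converge, then $T\ge T^*(\zeta(0),c)$.
\end{lemma}
\begin{proof}
For $t\ge T$, we have $\zeta(t)-Ec=e^{Z(t-T)}(\zeta(T)-Ec)$. Its limit lies in $\ker Z=\{0\}$. Since $Z$ has no eigenvalue with negative real part, $\zeta(T)=Ec$.
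\end{proof}

This bound also applies to centralized controllers that know the costs.

\begin{exam}\label{ex}
Consider $\dot y=\zeta+u$, $\dot\zeta=z_0(\zeta-y)$ with $y,\zeta\in\R^p$ and $z_0>0$. Then $\mathcal R_T(c)=c+(1-e^{-z_0T})(\Omega_i-c)$. Let the agent start at rest at $c_0\ne c$, and let the ray from $c$ through $c_0$ leave $\Omega_i$ at $y_b$. We obtain
\begin{equation}\label{funk}
T^*(c_0,c)=\frac1{z_0}\ln\frac{\|c-y_b\|}{\|c_0-y_b\|}.
\end{equation}
For $p=1$ this is the classical undershoot bound, see \cite{lau}. To approach it, the output must first go to $y_b$, on the side opposite to the target. Moving to a boundary target $c$ and staying there fails unless $\zeta$ arrives exactly at $c$. Furthermore, once $\zeta$ is outside $\Omega_i$, it diverges under every safe output.
\end{exam}

\section{Distributed Decision-Making and Control Protocol Based on Search and Landing}\label{sec3}

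The protocol has two phases. In the \emph{search} phase, the outputs follow the decision-making layer exactly, but so briefly that $\zeta_i$ is barely disturbed. In the \emph{landing} phase, each agent knows the optimum and brings $\zeta_i$ to equilibrium. We first record which motions of $\zeta$ are safe.

Let $S$ be the sum of $\pi/\operatorname{Im}z$ over the roots $z$ of the minimal polynomial of $Z$ with $\operatorname{Im}z>0$, counted with multiplicity. Let $z_0$ denote the smallest positive real zero, if there is one.

\begin{lemma}\label{steer}
Under Assumptions \ref{as1} and \ref{as3}, the following hold for $c\in\Omega_i$ and $c_0\in\Int\Omega_i$.
\begin{enumerate}
\item For $T>0$ and $\tilde\zeta\in\R^\nu$, there is a smooth $\psi$, compactly supported in $(0,T)$, such that $y=c_0+\psi$ moves $Ec_0+\tilde\zeta$ to $Ec_0$. It satisfies $\|\psi\|_{C^q}\le M\|\tilde\zeta\|$, where $M$ depends only on $T$ and the model.
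\item For $\delta\in(0,1]$ and $\varepsilon>0$, there is a smooth $\varphi:\R\to[-\delta,1]$, equal to $0$ for $t\le0$ and to $1$ for $t\ge S+S_\delta+\varepsilon$, such that $y=c_0+\varphi(t)(c-c_0)$ moves $Ec_0$ to $Ec$ for all $c_0,c$. Here $S_\delta=0$ if there is no positive real zero, and $S_\delta=(1+o(1))z_0^{-1}\ln(1/\delta)$ as $\delta\to0$ otherwise. This output is safe if $\mathcal B(c_0,\delta\|c-c_0\|)\subset\Omega_i$.
\item If $\zeta\in\mathcal R_{T}(c_0)$ and $Ec_0\in\mathcal R_{\tilde T}(c)$, then $\zeta\in\Int\mathcal R_{T+\tilde T+\varepsilon}(c)$ for all $\varepsilon>0$. The set $\mathcal D=\bigcup_T\mathcal R_T(c_0)$ is open and independent of $c_0$, and $T^\circ(\zeta,c)<\infty$ for $\zeta\in\mathcal D$.
\item If $T>T^\circ(\zeta,c)$, a polynomial $r:[0,T]\to\Omega_i$ moves $\zeta$ to $Ec$, with $r-c$ and its first $q$ derivatives vanishing at both ends.
\end{enumerate}
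\end{lemma}
\begin{proof}
See Appendix~\ref{app2}.
\end{proof}

The admissible initial set of agent $i$ is
\begin{equation}
\mathcal X_i=\{x_i\mid C_ix_i\in\Int\Omega_i,\ \zeta_i\in\mathcal D_i\}.
\end{equation}
It contains every start at rest. For a minimum-phase agent, it contains every state with output in $\Int\Omega_i$.

Fix any $\tau>0$, common to all agents. For $0\le t<\tau$, agent $i$ runs
\begin{subequations}\label{prot}
\begin{align}
\dot s_i&\in-\dot\theta\Big(\sum_{j}a_{ij}\Sgn(s_i-s_j)+\mathcal N_{\Omega_i}(s_i)+\theta^{-1/2}\nabla f_i(y_i)\Big),\label{p1}\\
\dot w_{i,k}&=\dot\theta\,(w_{i,k-1}-w_{i,k}),\qquad k=1,\dots,n_i,\qquad w_{i,0}:=s_i,\label{p2}\\
r_i&=\lambda_iw_{i,n_i}+(1-\lambda_i)\hat r_i,\label{p3}
\end{align}
\end{subequations}
together with \eqref{track}, from $w_{i,k}(0)=y_i(0)$ for $0\le k\le n_i$. As usual, the selections of $\Sgn$ at the two ends of an edge are opposite. Only $s_i$ is communicated. The parameters are chosen as follows.

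\begin{itemize}
\item The clock is $\theta(t)=\tau/(\tau-t)$.
\item Using Lemma~\ref{steer}(3),(4), the agent picks a $C^q$ signal $\bar r_i:[0,\infty)\to\Omega_i$ that moves $\zeta_i(0)$ to $E_iy_i(0)$ and then equals $y_i(0)$. From rest, it takes $\bar r_i\equiv y_i(0)$. The corresponding solution $\bar\zeta_i$ of \eqref{zd} stays in $\mathcal D_i$.
\item With a compatible polynomial $J_i$ and a number $h_i\in(0,\tau/2)$, it sets
\[
\hat r_i(t)=J_i(t)+\beta(t/h_i)\big(\bar r_i(t)-J_i(t)\big),\qquad \lambda_i(t)=\beta\big((t-\tau+h_i)/h_i\big).
\]
\end{itemize}
The number $h_i$ must satisfy two local conditions.
\begin{itemize}
\item[\textbf{C1:}] $J_i([0,h_i])\subset\Omega_i$.
\item[\textbf{C2:}] The ball with center $\bar\zeta_i(\tau)$ and radius $2h_i\|H_i\|e^{\|Z_i\|\tau}\diam\Omega_i$ lies in $\mathcal D_i$. If the agent starts at rest, it lies in $\mathcal R_\tau(y_i(0))$.
\end{itemize}
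Both hold for small $h_i$, by $J_i(0)\in\Int\Omega_i$ and Lemma~\ref{steer}(3).

At time $\tau$, the agent sets $c_i=\lim_{t\uparrow\tau}r_i(t)$; we prove below that the limit exists. On $[\tau,\tau+\tau_i]$, where
\begin{equation}\label{land}
\tau_i=T_i^\circ(\zeta_i(\tau),c_i)+\tau,
\end{equation}
its reference is the polynomial of Lemma~\ref{steer}(4) that moves $\zeta_i(\tau)$ to $E_ic_i$. Afterwards $r_i\equiv c_i$. A minimum-phase agent takes $r_i\equiv c_i$ from time $\tau$ on.

No measurement has to be differentiated to implement \eqref{track}, since \eqref{p2} gives
\begin{equation}\label{diff}
\frac{d^kw_{i,n_i}}{d\theta^k}=\sum_{l=0}^k(-1)^{k-l}\binom kl w_{i,n_i-l},\qquad 1\le k\le n_i .
\end{equation}

\begin{lemma}\label{well}
Under Assumptions \ref{as1}--\ref{as3}, if $x_i(0)\in\mathcal X_i$ for all $i$, the closed loop has a unique solution on $[0,\tau)$. Along it, $w_{i,k}\in\Omega_i$ and $y_i=r_i\in\Omega_i$.
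\end{lemma}
\begin{proof}
For any continuous $s_i$, the signal $r_i$ is $C^q$ by \eqref{diff}. It equals $J_i$ near $t=0$, so $y_i=r_i$ by Lemma~\ref{tracking}. Temporarily replace $\nabla f_i$ by the globally Lipschitz map $\nabla f_i\circ P_{\Omega_i}$. Let $\Phi$ be $\Delta$ plus the convex indicator function of $\prod_i\Omega_i$. In the time variable $\theta$, system \eqref{prot} has the form of Lemma~\ref{flow} with this $\Phi$. Hence it has a unique solution, and $s_i\in\Omega_i$. By variation of constants, $w_{i,k}$ is a convex average of $y_i(0)$ and past values of $w_{i,k-1}$, so $w_{i,k}\in\Omega_i$. Condition C1 and convexity give $r_i\in\Omega_i$. The inserted projection therefore has no effect.
\end{proof}

\begin{remark}
As in prescribed-time control, the gain $\dot\theta$ is unbounded. The physical inputs will be shown to be bounded, but the bound depends on $\tau$ and the initial states. All results concern exact models, measurements and communication.
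\end{remark}

\section{Convergence Analysis via an Exact Penalty Function}\label{sec4}

We first estimate the decision-making layer in the time variable $\theta$. The vanishing gain $\theta^{-1/2}$ eventually makes the penalty $\Delta$ exact and the filter lag harmless. This removes the need for a small-gain condition, while the decay remains faster than every power of $\theta$.

\begin{lemma}\label{key}
Under Assumptions \ref{as1} and \ref{as2}, there are $\theta_0\ge1$ and $\gamma,M>0$, depending only on the graph, zones, costs and orders $n_i$, with the following property. Consider a solution of \eqref{p1}--\eqref{p2} for $\theta\in[1,\infty)$ with $y_i,w_{i,k}\in\Omega_i$. Let $\Theta\ge\theta_0$. Suppose that, for all $i$, $\|y_i-w_{i,n_i}\|\le\omega$ when $\theta\le\Theta$ and $y_i=w_{i,n_i}$ when $\theta\ge\Theta$. Then some minimizer $y^*$ of \eqref{opt} satisfies
\begin{equation}\label{decay}
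\max_{i,\,0\le k\le n_i}\|w_{i,k}-y^*\|\le M\big(\omega+e^{-\gamma\sqrt\Theta}\big)e^{-\gamma(\sqrt\theta-\sqrt\Theta)},\qquad\theta\ge\Theta .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app3}.
\end{proof}

We now state the main result. Write $T_i^*$ for $T_i^*(\zeta_i(0),y^*)$, the lower bound of Lemma~\ref{lower}.

\begin{theorem}\label{main}
Let Assumptions \ref{as1}--\ref{as3} hold, let $\tau>0$, and let $x_i(0)\in\mathcal X_i$ for all $i$. The protocol of Section~\ref{sec3} achieves O1 and O2. The inputs are continuous and bounded, and $x_i\to\Pi_iy^*$ exponentially. Moreover, for each agent $i$:
\begin{enumerate}
\item If it is minimum phase, then $T_i\le\tau$.
\item If it starts at rest, then $T_i^*\le T_i\le T_i^*+3\tau$.
\item If the minimizer is unique, then $T_i\to T_i^*$ as $\tau\to0$ for Lebesgue almost every $x_i(0)\in\mathcal X_i$. If also $y^*\in\Int\Omega_i$, this holds for every $x_i(0)\in\mathcal X_i$.
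\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{well} gives safety on $[0,\tau)$. All $\lambda_i$ equal $1$ near $\tau$, so Lemma~\ref{key} applies with $\omega=\max_i\diam\Omega_i$ and a large $\Theta$. Hence $c_i=y^*$ for all $i$, with one common minimizer $y^*$.

The coefficients in \eqref{diff} sum to zero. Thus, on any interval where the clock satisfies $|\theta^{(k)}|\le Mh^{-k}\theta^{k+1}$ for $1\le k\le n_i$, the chain rule gives
\begin{equation}\label{chain}
\Big\|\frac{d^kw_{i,n_i}}{dt^k}\Big\|\le Mh^{-k}\theta^{2k}\max_l\|w_{i,l}-y^*\|,\qquad1\le k\le n_i .
\end{equation}
Our clock has $\theta^{(k)}=k!\,\tau^{-k}\theta^{k+1}$. By \eqref{decay} and \eqref{chain}, the first $q$ derivatives of $r_i$ tend to zero as $t\uparrow\tau$.

On $[0,\tau]$, the signals $r_i$ and $\bar r_i$ take values in $\Omega_i$ and differ on a set of length at most $2h_i$. Therefore $\zeta_i(\tau)$ lies in the ball of C2, and hence in $\mathcal D_i$. By Lemma~\ref{steer}(3),(4), the duration \eqref{land} is finite and the landing polynomial exists. The complete reference is compatible, safe and $C^q$ on $[0,\infty)$, and it gives $\zeta_i(\tau+\tau_i)=E_iy^*$. Lemma~\ref{tracking} yields O1, O2, the claims on $x_i$ and $u_i$, and statement 1). Together with Lemma~\ref{lower}, it gives
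\begin{equation}\label{sandwich}
T_i^*\le T_i\le T_i^\circ(\zeta_i(\tau),y^*)+2\tau .
\end{equation}

For 2), C2 gives $\zeta_i(\tau)\in\mathcal R_\tau(y_i(0))$. Also $E_iy_i(0)=\zeta_i(0)\in\mathcal R_{T}(y^*)$ for every $T>T_i^*$. By Lemma~\ref{steer}(3), $T_i^\circ(\zeta_i(\tau),y^*)\le\tau+T_i^*$, and \eqref{sandwich} applies.

For 3), the outputs are bounded independently of $\tau$, so $\zeta_i(\tau)\to\zeta_i(0)$ as $\tau\to0$. If $\zeta_i(0)\in\Int\mathcal R_T(y^*)$, then \eqref{sandwich} gives $\limsup_{\tau\to0}T_i\le T$. It thus suffices to show that $T_i^\circ(\zeta_i(0),y^*)=T_i^*$. If $y^*\in\Int\Omega_i$, this follows from Lemma~\ref{steer}(3) with $c_0=c=y^*$ and $\tilde T=0$. In general, it can fail only if $\zeta_i(0)\in\partial\mathcal R_T(y^*)$ for some rational $T$. Boundaries of convex sets have measure zero and $x_i\mapsto\zeta_i$ is linear and onto, so the exceptional states form a null set.
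\end{proof}

The next theorem evaluates the minimum time. For $0<d\le\varrho$, the worst case over starts at rest at distance at least $d$ from the boundary is
\[
\bar T_i(d)=\sup\{T_i^*(E_ic_0,c)\mid\mathcal B(c_0,d)\subset\Omega_i,\ c\in\Omega\}.
\]

\begin{theorem}\label{zeros}
Under Assumptions \ref{as1} and \ref{as3}:
\begin{enumerate}
\item $\bar T_i(d)=0$ if and only if agent $i$ is minimum phase.
\item If agent $i$ has no positive real zero, then $\bar T_i(d)\le S$ for all $d$.
\item Otherwise, $z_0^{-1}\ln(\varrho/d)\le\bar T_i(d)\le(1+o(1))z_0^{-1}\ln(1/d)$ as $d\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
All upper bounds follow from Lemma~\ref{steer}(2) with $\delta=d/\diam\Omega_i$ and $\varepsilon\to0$. If $\nu>0$, controllability gives $E\ne0$, so $Ec\ne Eo$ for some $c\in\Omega$. The set $\mathcal R_T(c)$ shrinks to $\{Ec\}$ as $T\to0$, so $T^*(Eo,c)>0$. This proves 1) and 2).

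For the lower bound in 3), take a real $l\neq0$ with $l^TZ=z_0l^T$. Then $l^TE\ne0$ by controllability. Let $l^TEy$ attain its maximum $m_*$ over $\Omega_i$ at $y_b$, so that $m_*>l^TEo$. Every safe output gives
\[
\frac d{dt}(m_*-l^T\zeta)=z_0(l^TEy-l^T\zeta)\le z_0(m_*-l^T\zeta).
\]
Take $c_0=y_b+(d/\varrho)(o-y_b)$. By convexity, $\mathcal B(c_0,d)\subset\Omega_i$. If $Ec_0\in\mathcal R_T(o)$, then
\[
m_*-l^TEo\le e^{z_0T}(m_*-l^TEc_0)=e^{z_0T}(d/\varrho)(m_*-l^TEo).
\]
Hence $T\ge z_0^{-1}\ln(\varrho/d)$.
\end{proof}

\begin{remark}
Every $c\in\Omega$ is the minimizer for the costs $f_i(y)=\|y-c\|^2$. Theorems \ref{main} and \ref{zeros} therefore give exact conditions for starts at rest. An arbitrary deadline can be met for all costs if and only if all agents are minimum phase. Some deadline can be met for all costs and all such starts if and only if no agent has a positive real zero.
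\end{remark}

\section{Safety Analysis: Initial States and Input Limits}\label{sec5}

Theorem~\ref{main} guarantees safety from $\mathcal X_i$. No controller can enlarge this set by more than boundary points, even if it only seeks asymptotic convergence.

\begin{theorem}\label{maximal}
Let Assumptions \ref{as1} and \ref{as3} hold. If some input keeps $y_i$ in $\Omega_i$ and makes $x_i$ converge, then $x_i(0)$ lies in the closure of $\mathcal X_i$. If, in addition, $y_i(0)$ and $\lim_{t\to\infty}y_i(t)$ lie in $\Int\Omega_i$, then $x_i(0)\in\mathcal X_i$.
\end{theorem}
\begin{proof}
Let $y\to c$. Since $\zeta$ converges, \eqref{zd} gives $\zeta\to Ec$. If $c\in\Int\Omega_i$, then $Ec$ lies in the open set $\mathcal D$, so $\zeta(t)\in\mathcal D$ for some $t$. Concatenating safe outputs gives $\zeta(0)\in\mathcal D$, which proves the second claim. For the first, apply the second to the trajectory $(1-\varepsilon)x+\varepsilon\Pi o$, whose input is $(1-\varepsilon)u+\varepsilon\Psi o$, and let $\varepsilon\downarrow0$.
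\end{proof}

We next consider limits on states and inputs. Let all agents start at rest. For a small $\rho>0$, put
\[
\ell=\ln(1/\rho),\quad h=1/\ell,\quad t_1=\ell^4/\rho,\quad t_2=t_1+h,\quad\tau=t_1+2h,
\]
and let $b_i(z)=\det(I-zZ_i^{-1})$, with $b_i=1$ if $\nu_i=0$. The \emph{slow tuning} of \eqref{prot} is
\begin{equation}\label{slow}
\begin{aligned}
\theta(t)&=1+\rho ht+\beta\Big(\frac{t-t_2}h\Big)\frac h{\tau-t},&\qquad\lambda_i(t)&=\beta\Big(\frac{t-t_1}h\Big),\\
\bar w_i&=(1-\rho)w_{i,n_i}+\rho y_i(0),&\hat r_i&=b_i(d/dt)\,\bar w_i .
\end{aligned}
\end{equation}
The signal $\hat r_i$ is needed only on $[0,t_2]$. The landing has three steps. On $[\tau,\tau+h]$, the reference is $r_i=c_i+\beta((t-\tau)/h)(\bar w_i(t_1)-c_i)$. Next, Lemma~\ref{steer}(1) with $T=1$ brings $\zeta_i$ to $E_i\bar w_i(t_1)$. Finally, Lemma~\ref{steer}(2), with $\varepsilon=1$ and a fixed $\delta$, leads from $\bar w_i(t_1)$ to $c_i$.

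\begin{theorem}\label{small}
Let Assumptions \ref{as1}--\ref{as3} hold, let all agents start at rest, and put $\bar n=\max_in_i$. For every $\kappa>0$ there are $\rho$ and $\delta$, depending on the problem data, for which the slow tuning achieves O1 and O2 with continuous inputs and
\begin{equation}\label{budget}
\|x_i(t)-\Pi_iy_i(t)\|+\|u_i(t)-\Psi_iy_i(t)\|\le\kappa,\qquad t\ge0,\ i\in\mathcal V.
\end{equation}
For fixed data, $T_i=O\big(\kappa^{-1}\ln^{7\bar n+4}(1/\kappa)\big)$ as $\kappa\to0$. Conversely, every input satisfying \eqref{budget} needs time at least $\|y^*-y_i(0)\|/(M\kappa)$ to reach $y^*$, where $M$ depends only on the model.
\end{theorem}
\begin{proof}
See Appendix~\ref{app4}.
\end{proof}

\begin{remark}
Any state and input constraint set whose interior contains $\{(\Pi_iy,\Psi_iy)\mid y\in\Omega_i\}$ is therefore respected when $\kappa$ is small.
\end{remark}

\section{Examples}\label{sec6}
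The following values are computed exactly, without simulation. The example in \cite{ma} has five agents with
\[
A_i=\begin{bmatrix}0&1&0\\0&0&1\\-1&-2&-2-i\end{bmatrix},\quad B_i=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix},\quad C_i=\begin{bmatrix}1&0&0\\0&1&0\end{bmatrix},
\]
the zone $\mathcal B(0,2)$, and quadratic costs with the boundary optimum $y^*=(\sqrt2,\sqrt2)$. Here $C_iB_i=I_2$, and $\chi=x_{i3}-x_{i1}-x_{i2}$ satisfies $\dot\chi=-(3+i)\chi-(4+i)x_{i1}-(6+i)x_{i2}$. All agents are thus minimum phase. By Theorem~\ref{main}, they safely reach $y^*$ by any chosen deadline, from every initial state with outputs in the open disk.

Now replace one agent by that of Example~\ref{ex}, at rest at $-(1-d/2)y^*$ with $0<d\le2$. Then $y_b=-y^*$, and \eqref{funk} gives $T^*=z_0^{-1}\ln(4/d)$. The protocol settles by time $z_0^{-1}\ln(4/d)+3\tau$, although the agent is not told $y^*$.

If this agent is instead a minimal realization of $\frac{(z-1)^2+4}{(z+1)^3}I_2$, then $S=\pi/2$. It settles by time $\pi/2+3\tau$ from every start at rest, however close to the boundary.

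\section{Conclusion}\label{sec7}
Under Assumptions \ref{as1}--\ref{as3}, safe optimal output consensus over an undirected connected graph can be reached in finite time from an essentially maximal set of initial states. From rest and without input limits, ignorance of the costs adds an arbitrarily small amount to the minimum settling time, which is governed by the zones and the zeros in the closed right half-plane. Directed graphs, nonlinear agents, and robustness to noise and model errors are left for future work.

\appendices

\section{Proofs of Lemmas \ref{normal} and \ref{tracking}}\label{app1}

\textbf{Lemma \ref{normal}.} By Assumption~\ref{as3}, the system matrix has full normal row rank. Morse's theorem \cite{morse} then states that state feedback, output injection, and changes of state, input and output bases bring the system to a direct sum of three blocks:
\begin{itemize}
\item an autonomous unobserved block whose eigenvalues are the zeros;
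\item an unobserved controllable block $(A_c,B_c)$, with state $x_c$ and input $v_c$;
\item $p$ chains of integrators, each with one input and one output.
\end{itemize}
Undoing the output injection adds a linear function of $y$ to every state equation. In the last equation of each chain, we absorb this term into the input $v_k$.

Split the first block into its Hurwitz part and the remaining part $Z$. Every input $u$ corresponds to some $(v_c,v)$, so \eqref{zd} holds for every input. The matrix $Z$ is invertible because $0$ is not a zero. An uncontrollable mode of $(Z,H)$ would be an uncontrollable mode of $(A,B)$ with nonnegative real part, which is excluded.

At the equilibrium $(\Pi y,\Psi y)$ we have $v=0$, $x_c=\Pi_cy$ and $v_c=\Psi_cy$ for some matrices $\Pi_c,\Psi_c$. Set $v_c=\Psi_cy+K_c(x_c-\Pi_cy)$ with $A_c+B_cK_c$ Hurwitz. Let $\chi$ consist of $x_c$ and the Hurwitz part of the first block. This gives \eqref{nf} and $F\Pi=\Psi$.

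\textbf{Lemma \ref{tracking}.} The quantity $\xi^r_{k,j}$ equals $(\Gamma r^{(j-1)})_k$ plus a linear function of lower derivatives of $r$. Thus $\xi^r(0)=\xi(0)$ can be solved successively for $r(0),\dots,r^{(q-1)}(0)$, which gives $J$.

By construction, $(x^r,Fx^r+Gv^r)$ is a trajectory of \eqref{sys} with output $r$. For compatible $r$, the error $x-x^r$ solves a homogeneous linear equation from zero, so $x=x^r$.

The blocks of $\Pi$ are $E$, $\Pi_\chi=-A_s^{-1}H_s$, and the matrix $\Pi_\xi$ that maps a constant $r$ to $\xi^r$. Hence $\xi-\Pi_\xi r$ and $v^r$ are linear in $\dot r,\dots,r^{(q)}$. The error $\tilde\chi=\chi-\Pi_\chi r$ satisfies $\dot{\tilde\chi}=A_s\tilde\chi-\Pi_\chi\dot r$, with $\tilde\chi(0)=0$ from rest. Finally, $u-\Psi y=F(x-\Pi y)+Gv^r$. Since $A_s$ is Hurwitz, the convergence claim and \eqref{excess} follow.

\section{Proof of Lemma \ref{steer}}\label{app2}

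All claims are immediate if $\nu=0$, so let $\nu>0$.

1) Take a smooth nonzero $\vartheta\ge0$, compactly supported in $(0,T)$. By controllability, $W=\int_0^T\vartheta(t)e^{-Zt}HH^Te^{-Z^Tt}dt$ is invertible. The function $\psi(t)=-\vartheta(t)H^Te^{-Z^Tt}W^{-1}\tilde\zeta$ satisfies $\tilde\zeta+\int_0^Te^{-Zt}H\psi\,dt=0$, as required.

2) Along the stated output,
\[
\frac d{dt}(\zeta-Ey)=Z(\zeta-Ey)-E(c-c_0)\dot\varphi .
\]
It therefore suffices to have $\int e^{-Zt}d\varphi(t)=0$. This holds if the Laplace transform of $d\varphi$ vanishes at the roots of the minimal polynomial of $Z$, with their multiplicities.

We treat the real roots first; they are all positive. If there is none, let $\varphi_0=\mathbf 1_{[0,\infty)}$. Otherwise, consider the functions $t^je^{-zt}$, where $z$ is a real root and $j$ is less than its multiplicity. They are linearly independent on $[0,1]$. For $T\ge1$, their span thus contains a unique $\psi_T$ such that
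\[
\int_0^1t^je^{-zt}\psi_T(t)\,dt=-\int_T^\infty t^je^{-zt}dt\qquad\text{for all these }(z,j).
\]
The Gram matrix does not depend on $T$, so $\max_{[0,1]}|\psi_T|\le MT^\nu e^{-z_0T}$. Let $S_\delta$ be the least $T\ge1$ for which this bound is at most $\delta$. Then $S_\delta=(1+o(1))z_0^{-1}\ln(1/\delta)$. The function
\[
\varphi_0=\psi_{S_\delta}\mathbf 1_{[0,1)}+\mathbf 1_{[S_\delta,\infty)}
\]
takes values in $[-\delta,1]$. For $\operatorname{Re}z>0$, the transform of $d\varphi_0$ is $z\int_0^\infty e^{-zt}\varphi_0\,dt$, which has the required real zeros.

For each root $z$ with $\operatorname{Im}z>0$, take the probability measure on $\{0,\pi/\operatorname{Im}z\}$ with weights proportional to $1$ and $e^{\pi\operatorname{Re}z/\operatorname{Im}z}$. This is the two-impulse shaper of \cite{singer}, and its transform vanishes at $z$ and $\bar z$. Let $\varphi$ be the convolution of $\varphi_0$ with all these measures, repeated by multiplicity, and with a smooth probability density supported in $(0,\varepsilon)$. Transforms multiply, and averaging preserves the range $[-\delta,1]$. Thus $\varphi$ has the stated properties. The output lies on the segment from $c_0-\delta(c-c_0)$ to $c$, which gives the safety claim.

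3) Apply the output that moves $\zeta$ to $Ec_0$ to a nearby initial value. The resulting state is near $Ec_0$. By 1), it can be moved to $Ec_0$ in time $\varepsilon$, and this is safe because $c_0$ is interior. It then reaches $Ec$ in time $\tilde T$. This proves the first claim. By 2), a finite $\tilde T$ always exists, so $\bigcup_T\mathcal R_T(c_0)\subset\bigcup_T\Int\mathcal R_T(c)$. This gives $T^\circ<\infty$. Taking $c$ interior and exchanging $c$ and $c_0$ gives the claims on $\mathcal D$.

4) Let $\mathcal P$ consist of all polynomials
\[
r(t)=\sum_{k=0}^mv_k\binom mk(t/T)^k(1-t/T)^{m-k},\qquad m\ge2q+1,\quad v_k\in\Omega_i,
\]
whose first $q+1$ and last $q+1$ coefficients equal $c$. They take values in $\Omega_i$ on $[0,T]$ and satisfy the end conditions. Degree elevation replaces the coefficients by convex combinations of adjacent ones and preserves these restrictions. Hence $\mathcal P$ is convex.

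By truncation and mollification, every measurable $y:[0,T]\to\Omega_i$ is an $L^1$ limit of continuous $\Omega_i$-valued functions that equal $c$ near both ends. The Bernstein polynomials of such a function converge to it uniformly and eventually belong to $\mathcal P$. The image of $\mathcal P$ under the affine map in \eqref{reach} is therefore convex and dense in $\mathcal R_T(c)$. In finite dimensions, a convex set contains the interior of its closure. The image thus contains $\Int\mathcal R_T(c)$, which contains $\zeta$. In particular, the coefficients $v_k$ can be found from a finite convex feasibility problem, which is feasible for all large $m$.

\section{Proof of Lemma \ref{key}}\label{app3}

Put $\alpha=\theta^{-1/2}$ and $\mathbf f(s)=\sum_if_i(s_i)$. Let $\bar g>0$ bound each $\|\nabla f_i\|$ on $\Omega_i$, and let $\Phi$ be as in the proof of Lemma~\ref{well}. For $s\in\prod_i\Omega_i$, define
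\[
U=\mathbf f(s)-f^*+\Delta(s)/\alpha .
\]

\textbf{Step 1: an inequality for the penalized cost.} Let $k_0=1+\diam\Omega_1/\varrho$, and take $\theta$ so large that $\alpha\le1/(2N\bar gk_0)$. We claim that, for every $\eta\in\partial\Phi(s)$,
\begin{equation}\label{plU}
\frac{\Delta(s)}{2\alpha}\le U\le M\|\mu\|^2,\qquad\mu:=\nabla\mathbf f(s)+\eta/\alpha .
\end{equation}

Write $\Delta=\Delta(s)$ and suppose first that $\Delta>0$. Following the interior-point construction used in \cite{nop}, put $\hat s=(\varrho s_1+\Delta o)/(\varrho+\Delta)$. For every $j$,
\[
\hat s=\frac{\varrho}{\varrho+\Delta}s_j+\frac{\Delta}{\varrho+\Delta}\Big(o+\frac{\varrho(s_1-s_j)}\Delta\Big)\in\Omega_j
\]
by \eqref{dis}. So $\hat s\in\Omega$, and $\|s_j-\hat s\|\le k_0\Delta$. Hence $\mathbf f(s)\ge f^*-N\bar gk_0\Delta$, which gives the left inequality in \eqref{plU}. The subgradient inequality $0\ge\Delta+\langle\eta,\mathbf 1_N\otimes\hat s-s\rangle$ gives $\|\eta\|\ge1/(\sqrt Nk_0)$. Therefore
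\[
\|\mu\|\ge\frac1{\alpha\sqrt Nk_0}-\sqrt N\bar g\ge\frac1{2\alpha\sqrt Nk_0}.
\]
By compactness and $\alpha\le1$, we have $U\le M/\alpha^2$. The right inequality follows.

If $\Delta=0$, then $s=\mathbf 1_N\otimes y$ with $y\in\Omega$, and $U=f(y)-f^*\ge0$. Testing the subgradient inequality at all feasible consensus points gives $\sum_i\eta_i\in\mathcal N_\Omega(y)$. By \eqref{pl}, $N\|\mu\|^2\ge\|\sum_i\mu_i\|^2\ge2\sigma U$. This proves \eqref{plU}.

\textbf{Step 2: a Lyapunov function.} Let $e$ stack the errors $e_{i,k}=w_{i,k}-s_i$, $1\le k\le n_i$, and let $\epsilon=\col(\nabla f_i(y_i)-\nabla f_i(s_i))$. Put $\omega_\theta=\omega$ for $\theta<\Theta$ and $\omega_\theta=0$ otherwise. For almost every $\theta$, and with $\eta$ the selection in \eqref{p1},
\begin{equation}\label{sp}
s'=-\alpha(\mu+\epsilon),\qquad\|\epsilon\|^2\le2L^2(\|e\|^2+N\omega_\theta^2).
\end{equation}
Using Lemma~\ref{flow}, $(1/\alpha)'=\alpha/2$ and \eqref{plU}, we get
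\[
U'=\langle\mu,s'\rangle+\frac\alpha2\Delta\le-\frac\alpha2\|\mu\|^2+\frac\alpha2\|\epsilon\|^2+M\alpha^2\|\mu\|^2 .
\]
Next, $e_{i,k}'=e_{i,k-1}-e_{i,k}-s_i'$ with $e_{i,0}=0$. The form
\[
\sum_{k=1}^{n_i}\langle e_{i,k},e_{i,k-1}-e_{i,k}\rangle=-\frac12\|e_{i,n_i}\|^2-\frac12\sum_{k=1}^{n_i}\|e_{i,k}-e_{i,k-1}\|^2
\]
is negative definite. By Young's inequality, there is $\gamma_1>0$ with
\[
\big(\|e\|^2/2\big)'\le-2\gamma_1\|e\|^2+M\alpha^2(\|\mu\|^2+\|\epsilon\|^2).
\]
Let $V=U+\|e\|^2/2$. Since $\alpha\to0$, adding the two estimates and using \eqref{plU} and \eqref{sp} gives $\theta_0$ and $\gamma>0$ such that
\begin{equation}\label{lyap}
V'\le-\frac\alpha4\|\mu\|^2-\gamma_1\|e\|^2+M\alpha\omega_\theta^2\le-\gamma\alpha V+M\alpha\omega_\theta^2,\qquad\theta\ge\theta_0 .
\end{equation}
Compactness bounds $V(\theta_0)$, and $2\sqrt\theta$ is a primitive of $\alpha$. Integration yields
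\begin{equation}\label{vb}
\sqrt{V(\theta)}\le M\big(\omega+e^{-\gamma\sqrt\Theta}\big)e^{-\gamma(\sqrt\theta-\sqrt\Theta)},\qquad\theta\ge\Theta .
\end{equation}

\textbf{Step 3: convergence to one point.} We use \L{}ojasiewicz's length argument, as in \cite{bolte}. For $\theta\ge\Theta$, \eqref{plU} and \eqref{sp} give $\sqrt V\le M(\|\mu\|+\|e\|)$ and $\|s'\|\le M\alpha(\|\mu\|+\|e\|)$. By the first inequality in \eqref{lyap}, $\|s'\|\sqrt V\le-MV'$. Hence $\|s'\|\le-M(\sqrt V)'$ while $V>0$. If $V$ reaches zero, it stays there, and \eqref{lyap} forces $\mu=0$, $e=0$ and $s'=0$. In both cases,
\[
\int_\theta^\infty\|s'\|\le M\sqrt{V(\theta)} .
\]
So $s$ converges. Since $\Delta(s)\le2\alpha V$ and $\mathbf f(s)-f^*\le V$, its limit is $\mathbf 1_N\otimes y^*$ for a minimizer $y^*$. Finally, $\|w_{i,k}-y^*\|\le\|e\|+\|s_i-y^*\|\le M\sqrt V$, and \eqref{vb} gives \eqref{decay}.

\section{Proof of Theorem \ref{small}}\label{app4}

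Here all constants are independent of $\rho$, and $\rho$ is sufficiently small. Choose $d>0$ with $\mathcal B(y_i(0),d)\subset\Omega_i$ for all $i$. Write $w=w_{i,n_i}$.

\textbf{Step 1: the interval $[0,t_2]$.} The reference is an affine function of the states of \eqref{prot}, with continuous coefficients. It is $C^q$ because $\nu+q\le n$. All filter states are initially equal, so by \eqref{diff} the first $n$ derivatives of $\bar w$ vanish at $t=0$. Thus $r(0)=y(0)$ and $r$ is compatible. The proof of Lemma~\ref{well}, with the inserted projection, gives a unique solution on $[0,\tau)$ with $w_{i,k}\in\Omega_i$ and $y=r$.

On $[0,t_2]$ we have $\dot\theta=\rho h$, so the first $n$ derivatives of $w$ and $\bar w$ are $O(\rho h)$. Since $b(0)=1$, we get $\|\hat r-\bar w\|\le M\rho h\le\rho d$. By convexity, $\mathcal B(\bar w,\rho d)\subset\Omega_i$. Hence $\hat r\in\Omega_i$ on $[0,t_2]$, so $r\in\Omega_i$ on $[0,\tau)$ and the projection has no effect. Also $\|\hat r-w\|\le M\rho$, and Leibniz' rule gives $\|r^{(k)}\|\le M\rho\ell^k$ on $[0,t_2]$ for $1\le k\le q$.

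The matrix $Q(z)=b(z)(zI-Z)^{-1}H$ is a polynomial of degree less than $\nu$, with $Q(0)=E$. On $[0,t_1]$, the function $Q(d/dt)\bar w$ solves \eqref{zd} with $y=\hat r$ and starts at $Ey(0)$. It therefore equals $\zeta$, and
\begin{equation}\label{zs}
\|\zeta-E\bar w\|\le M\rho h\qquad\text{on }[0,t_1].
\end{equation}

\textbf{Step 2: the interval $[t_2,\tau)$.} Apply Lemma~\ref{key} with $\omega=M\rho$ and $\Theta=\theta(t_2)=1+\ell^3+\rho h^2$. Since $e^{-\gamma\sqrt\Theta}\le\rho$, we obtain $c_i=y^*$ and
\begin{equation}\label{ws}
\|w_{i,k}-y^*\|\le M\rho\,e^{-\gamma(\sqrt\theta-\sqrt\Theta)} .
\end{equation}
On this interval $1\le h/(\tau-t)\le3\theta$, so $|\theta^{(k)}|\le Mh^{-k}\theta^{k+1}$ and \eqref{chain} applies. Using $\theta\le\Theta(1+\sqrt\theta-\sqrt\Theta)^2$, we find
\[
\|r^{(k)}\|\le M\rho\,\ell^k\Theta^{2k}\le M\rho\,\ell^{7k},\qquad1\le k\le q.
\]
By \eqref{chain} and \eqref{ws}, these derivatives also tend to zero as $t\uparrow\tau$.

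\textbf{Step 3: landing.} Put $c_0=\bar w(t_1)$, so that $\mathcal B(c_0,\rho d)\subset\Omega_i$. Step 1 and \eqref{ws} give a constant $M_0$ with $\|r-c_0\|\le M_0\rho$ on $[t_1,\tau]$. In particular, $\|y^*-c_0\|\le M_0\rho$. The first landing step stays on the segment from $y^*$ to $c_0$. It is safe and has $\|r^{(k)}\|\le M\rho\ell^k$. Now integrate
\begin{equation}\label{zl}
\frac d{dt}(\zeta-Ec_0)=Z(\zeta-Ec_0)+H(r-c_0)
\end{equation}
over $[t_1,\tau+h]$, which has length $3h$. With \eqref{zs}, this gives $\|\zeta(\tau+h)-Ec_0\|\le M\rho h$.

The second step therefore has $\|\psi\|_{C^q}\le M\rho h\le\rho d$, and is safe. For the third step, fix $\delta=\min\{1,d/M_0\}$. By Lemma~\ref{steer}(2), this step is safe and ends with $\zeta=Ey^*$. Its profile $\varphi$ does not depend on $\rho$, so its duration is bounded and its derivatives are $O(\rho)$. The complete reference is $C^q$, and O1 and O2 follow from Lemma~\ref{tracking}.

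\textbf{Step 4: the bounds.} From $t_1$ to the end of the landing, a bounded time elapses and $\|r-c_0\|\le M\rho$. By \eqref{zs} and \eqref{zl}, $\|\zeta-Er\|\le M\rho$ for all $t\ge0$. Inequality \eqref{excess} now bounds the left side of \eqref{budget} by $M\rho\ell^{7\bar n}$, while $T_i\le\ell^4/\rho+M$. It suffices to treat small $\kappa$. Taking $\rho=\kappa/(M_1\ln^{7\bar n}(1/\kappa))$ with a large constant $M_1$ proves \eqref{budget} and the bound on $T_i$.

Conversely, $A\Pi+B\Psi=0$ gives $\dot y=CA(x-\Pi y)+CB(u-\Psi y)$. Under \eqref{budget}, $\|\dot y\|\le M\kappa$, which proves the lower bound.

\end{document}
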